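# THE ALPHA NETWORK OF HETEROGENEOUS INSTRUMENTED PCA IS A TOTAL VARIATION PENALTY ON THE LOADINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heterogeneous instrumented principal component analysis (HeterIPCA) computes the abnormal return of an asset from its fitted factor loadings. However, the true abnormal return need not be a function of the true loadings. We determine what the model learns in this case. With $K$ factors, networks of unrestricted size, and a $\Lambda$-Lipschitz loading network, population training is exactly a total variation denoising of the true loadings, with a Jacobian penalty of weight $\Lambda^{-K}$. We obtain the sharp constant of the excess risk and identify the limit of all first-order optimal fits. Their loadings converge to the truth while hiding the mispricing in a set of vanishing volume. At the true loadings, their alpha network converges to a Jacobian-weighted conditional mean. It can therefore display a low-beta anomaly even when alpha is independent of beta.

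## 1 INTRODUCTION

Instrumented principal component analysis (IPCA, Kelly et al. 2019) splits an expected return into compensation for factor exposure (beta) and an abnormal part (alpha). Both parts are functions of observed characteristics. HeterIPCA (Anonymous, 2026) makes these functions nonlinear and introduces an unusual design: the characteristics reach the alpha network **only through the fitted loadings**.

This design appears to require that two firms with equal betas have equal alphas. Yet mispricing is of interest precisely because firms with equal risk can earn different returns. This raises a natural question: **what does HeterIPCA estimate when alpha is not a function of beta?** One might expect the true loadings together with the regression of alpha on them. Both halves of this guess are wrong, because the loading network can move its output slightly to send a message to the alpha network.

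That bottlenecks can carry such messages is known (Section 2.3). Finding the best message and its exact cost involves three difficulties:

1. The optimal alpha network is a conditional expectation given the loadings, which is **discontinuous** in the loading map.
2. With several factors, the loading map can steer around a badly priced region, so arguments along paths give **no lower bound**.
3. As the Lipschitz bound grows, the loading maps **lose equicontinuity** and the alpha networks oscillate without control.

Our contributions are as follows:

1. We eliminate the alpha network and obtain an **exact total variation model** for the loadings, valid for every $K$ and every $\Lambda$.
2. We prove that the optimal excess risk is $(\mathcal V(\beta)+o(1))\Lambda^{-K}$ with an **explicit constant** $\mathcal V(\beta)$. Without public instruments, an alpha network with a polynomial Lipschitz constant already attains this order.
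3. We find the **limit of the learned alpha network** and show that it can report a relation between alpha and beta where none exists.

## 2 Preliminaries and Related Work

### 2.1 Instrumented Principal Component Analysis

IPCA models the returns by $r_{t+1}=Z_t\Gamma_\alpha+Z_t\Gamma_\beta f_{t+1}+\epsilon_{t+1}$, where $Z_t$ stacks the characteristics and $f_{t+1}\in\mathbb R^K$ holds the factors. Gu et al. (2021) use neural loadings. Recently, Fu et al. (2026) and Beney & Filipović (2026) have proved error bounds for transformer and kernel versions. To our knowledge, this literature does not analyze an intercept that must be recovered from the loadings.

### 2.2 Heterogeneous IPCA

The HeterIPCA model is

$$r_t=\Gamma_\alpha(G_\beta(Z_t),G_\gamma(Y_t))+G_\beta(Z_t)f_t+\epsilon_t. \tag{1}$$

Here $Y_t$ contains public instruments, $\Gamma_\alpha$ is a fully connected network, and $G_\beta$ is a graph convolutional network (GCN, Kipf & Welling 2017) with layers $H\mapsto\mathrm{ReLU}(\hat AHW+\mathbf 1b^\top)$. Its theory assumes an identified population optimum and bounds the distance to it. **It does not determine that optimum.**

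### 2.3 Leakage Through Bottlenecks

Jointly trained concept bottleneck models (Koh et al., 2020) can leak label information through their predicted concepts (Mahinpei et al., 2021; Parisini et al., 2025). Signalling by a staircase goes back to Witsenhausen (1968), and shifting a quantizer to carry a message is the method of Chen & Wornell (2001). Our upper bounds use both ideas. Wu & Verdú (2012) show that the minimum mean square error is not weakly lower semicontinuous. Kvalheim & Sontag (2024) show that topological obstructions to autoencoding can be confined to sets of small measure. These works do not give the optimal risk under a Lipschitz bound or the limit of the decoder. Our results give both. They also cover joint concept bottleneck models with squared losses, whose objective is (4) below without $Y$.

### 2.4 Total Variation and Jacobian Integrals

Total variation denoising (Rudin et al., 1992) adds $\int|\nabla u|$ to a quadratic fidelity term. Lai & Wang (2024) find such a model inside invariant risk minimization, by a different mechanism. We use lamination (Dacorogna, 2008) and the idea of prescribing a gradient outside a small set (Alberti, 1991). We also control maps on $(K-1)$-dimensional spheres, as in the semicontinuity theory of Jacobians (Celada & Dal Maso, 1994; Fonseca & Malý, 1997; De Philippis, 2012). Our problem needs a semicontinuity estimate that is **uniform over all bounded Borel decoders**, which we prove directly.

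## 3 Methodology

We first reduce (1) to one asset and then separate the roles of the two networks.

### 3.1 Population Model

The default graph of HeterIPCA joins firms in the same industry, so it is a disjoint union of cliques. Then $\hat A$ averages within cliques and fixes every matrix whose rows are constant on cliques. Hence row $i$ of $G_\beta(Z)$ equals $g((\hat AZ)_i)$, where $g$ is an arbitrary ReLU network. This reduction is exact at every depth, and it includes the self-only graph.

Let $X\in\Omega:=[-1,1]^d$ be the row of $\hat AZ$ for a random asset. We take affine output layers, apply the alpha network row by row, and let it receive $Y$ directly. The return satisfies

$$R=\alpha(X,Y)+\beta(X)^\top F+\zeta,\qquad \mathbb E[\zeta\mid X,Y,F]=0,\quad\mathbb E\zeta^2<\infty. \tag{2}$$

As in the theory of HeterIPCA, the factor $F$ is part of the data. Corollary 1 allows it to be rotated and rescaled.

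### 3.2 Risk Decomposition

Let $\mathrm{Lip}_\Lambda$ be the set of $\Lambda$-Lipschitz maps $\Omega\to\mathbb R^K$ in the Euclidean norms. Let $\mathcal N(\Lambda)$ contain all pairs $(g,\Gamma)$ of finite ReLU networks with $g\in\mathrm{Lip}_\Lambda$. Define

$$\mathcal E(g,\Gamma):=\mathbb E\big[(R-\Gamma(g(X),Y)-g(X)^\top F)^2\big]-\mathbb E\zeta^2,\qquad \mathcal P(\Lambda):=\inf_{\mathcal N(\Lambda)}\mathcal E. \tag{3}$$

Suppose $\mathbb E[F\mid X,Y]=\lambda(Y)$, and put $\Sigma:=\mathrm{Cov}(F\mid X,Y)$. The expected return is $m:=\alpha+\beta^\top\lambda$. We call $h(s,y):=\Gamma(s,y)+s^\top\lambda(y)$ the *head*, and we often omit the argument $X$. The residual is the sum of the orthogonal terms $\zeta$, $(\beta-g)^\top(F-\lambda)$, and $m-h(g,Y)$. Therefore

$$\mathcal E(g,\Gamma)=\underbrace{\mathbb E[(g-\beta)^\top\Sigma(g-\beta)]}_{\mathcal Q(g)}+\underbrace{\mathbb E[(m-h(g,Y))^2]}_{\mathcal D(g,h)}. \tag{4}$$

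The first term asks $g$ to be a loading. The second asks it to be a code for $m$.

## 4 Main Theoretical Results

We first solve (3) at a fixed $\Lambda$, then let $\Lambda$ grow, and finally describe the fitted networks. The next two assumptions hold throughout.

**Assumption 1.** *$Y$ lies in a compact Euclidean set $\mathcal Y$. For some probability measure $\pi$ on $\mathcal Y$, the pair $(X,Y)$ has a density $p$ with respect to $dx\otimes\pi$ that is continuous on $\Omega\times\mathcal Y$ and positive on $\operatorname{int}\Omega\times\mathcal Y$.*

**Assumption 2.** *$\alpha$ and $\lambda$ are continuous, $\beta$ is Lipschitz, and the eigenvalues of $\Sigma$ lie between two positive constants.*

### 4.1 Exact Total Variation Model

**Definition 1 (Weighted Total Variation).** *For a Lipschitz map $u:\Omega\to\mathbb R^K$, let $Ju:=\sqrt{\det(Du\,Du^\top)}$. With $0/0:=0$, define*

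$$\bar m_u(s,y):=\frac{\mathbb E[Ju\cdot m\mid u=s,Y=y]}{\mathbb E[Ju\mid u=s,Y=y]},\qquad \mathcal V(u):=\mathbb E\big[Ju\cdot(m-\bar m_u(u,Y))^2\big]. \tag{5}$$

For $K=1$ we have $Ju=|\nabla u|$. For any $K\le d$, the coarea formula shows that $\mathcal V(u)$ integrates the areas of the level sets of $u$, each weighted by $p$ and by the dispersion of expected returns along it. For $K>d$, it vanishes.

**Theorem 1.** *For every $\Lambda>0$,*

$$\mathcal P(\Lambda)=\min_{u\in\mathrm{Lip}_\Lambda}\big\{\mathcal Q(u)+\Lambda^{-K}\mathcal V(u)\big\}. \tag{6}$$

*If $(g_n,\Gamma_n)\in\mathcal N(\Lambda)$ and $\mathcal E(g_n,\Gamma_n)\to\mathcal P(\Lambda)$, then $(g_n)$ has a uniformly convergent subsequence. The limits arising in this way are exactly the minimizers in (6). If $\mathcal V(\beta)>0$, then $\beta$ is not a minimizer for any $\Lambda$.*

Appendix A.1.4 contains the proof. The identity says that the bottleneck acts as an **erasure channel**. A firm at $x$ is priced exactly, except with probability $Ju(x)/\Lambda^K$, when the head learns only $u(x)$. Whenever $\mathcal V(\beta)>0$, any estimator in $\mathcal N(\Lambda)$ whose risk approaches the optimum has **asymptotically biased loadings**.

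### 4.2 Sharp Asymptotics of the Excess Risk

Define the Jacobian-weighted conditional alpha by

$$\bar\alpha(s,y):=\frac{\mathbb E[J\beta\cdot\alpha\mid\beta=s,Y=y]}{\mathbb E[J\beta\mid\beta=s,Y=y]}. \tag{7}$$

**Theorem 2.** *We have $\mathcal P(\Lambda)\le\Lambda^{-K}\mathcal V(\beta)$ whenever $\beta\in\mathrm{Lip}_\Lambda$, and*

$$\lim_{\Lambda\to\infty}\Lambda^K\mathcal P(\Lambda)=\mathcal V(\beta)=\mathbb E\big[J\beta\cdot(\alpha-\bar\alpha(\beta,Y))^2\big]. \tag{8}$$

Appendix A.1.5 contains the proof. If $J\beta>0$ almost everywhere (a.e.), the constant is positive exactly when $\alpha$ is not a function of $(\beta,Y)$. The exponent is then the **number of factors**, whatever the number of characteristics or public instruments. Without a Lipschitz bound, the infimum is zero and, by (4), is not attained.

The same law holds under a conventional normalization of the loadings.

**Corollary 1.** *Suppose $\mathbb E[\beta\beta^\top]=\mathbb I_K$. In (3), impose $\mathbb E[gg^\top]=\mathbb I_K$, replace $F$ by $\Theta^\top F$, and also minimize over invertible matrices $\Theta$. The resulting infimum $\mathcal P_{\rm rot}(\Lambda)$ satisfies $\Lambda^K\mathcal P_{\rm rot}(\Lambda)\to\mathcal V(\beta)$.*

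### 4.3 Interpretability of the Fitted Model

**Theorem 3.** *Suppose $J\beta>0$ a.e. Let $\Lambda_n\to\infty$, and let $(g_n,\Gamma_n)\in\mathcal N(\Lambda_n)$ be first-order optimal, meaning that $\mathcal E(g_n,\Gamma_n)=\mathcal P(\Lambda_n)+o(\Lambda_n^{-K})$. Then:*

*(1) $\mathbb E|g_n-\beta|^2=o(\Lambda_n^{-K})$, and $\Gamma_n(g_n(X),Y)\to\alpha(X,Y)$ in $L_2$.*

*(2) $\Gamma_n(\beta(X),Y)\to\bar\alpha(\beta(X),Y)$ in probability.*

*(3) If $\alpha\ne\bar\alpha(\beta,Y)$ almost surely, there are Borel sets $S_n\subset\mathbb R^K$ with $\mathbb P(g_n(X)\in S_n)\to1$ and $\mathbb P(\beta(X)\in S_n)\to0$.*

Appendix A.2 contains the proof. By part (1), the fitted alphas and betas are both correct in the limit. By part (2), the map between them still changes its answer when the fitted loadings are replaced by their own limit. That answer is in general **not** $\mathbb E[\alpha\mid\beta,Y]$. The reason is that the head is evaluated outside the coding set only for erased firms, which are selected in proportion to $J\beta$. Part (3) shows that **every** first-order optimal fit uses such a coding set.

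### 4.4 Bounded Alpha Networks

Let $\mathcal P(\Lambda,M)$ be the infimum in (3) when $\Gamma$ must also be $M$-Lipschitz.

**Theorem 4.** *Suppose there are no public instruments, $\alpha$ is Lipschitz, and $\mathcal V(\beta)>0$. There are $c,C>0$ such that, for all large $\Lambda$ and $M$,*

$$c(\Lambda^{-K}+M^{-2})\le\mathcal P(\Lambda,M)\le C(\Lambda^{-K}+M^{-\gamma}), \tag{9}$$

*where $\gamma=2$ for $K=1$ and $\gamma=2/3$ for $K\ge2$.*

Appendix A.3 contains the proof. The bounds match for $K=1$, and for every $K$ once $M\ge\Lambda^{3K/2}$. We do not determine the order for smaller $M$ when $K\ge2$.

## 5 Worked Example

We report no numerical experiments, but the effect in Theorem 3 can be computed by hand. Take $d=2$, $K=1$, no public instruments, and

$$p(x)=\tfrac14\big(1-\tfrac12x_1x_2\big),\qquad\beta(x)=x_1+\tfrac14x_2(1-x_1^2),\qquad\alpha(x)=x_2.$$

Both characteristics are uniform, as they would be after rank normalization. For each $x_2$, the map $x_1\mapsto\beta$ is an increasing bijection of $[-1,1]$ with derivative $4p$. Hence $(\beta,\alpha)$ is uniform on the square, and **alpha is independent of beta**.

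**Two-stage fit.** If the loadings are fixed at $\beta$, the best alpha network is $\Gamma=0$. Its excess risk is $1/3$.

**Joint fit.** Since $|\nabla\beta|\le3/2$, Theorem 2 bounds the optimal excess risk by $1/(2\Lambda)$ for $\Lambda\ge3/2$. On the level sets $\beta=\pm1$ we have $|\nabla\beta|=1\mp x_2/2$. The function $\bar\alpha$ is continuous, and

$$\bar\alpha(\pm1)=\frac{\int_{-1}^1x_2(1\mp x_2/2)\,dx_2}{\int_{-1}^1(1\mp x_2/2)\,dx_2}=\mp\frac16.$$

Thus the limiting alpha network assigns positive alpha to the lowest betas and negative alpha to the highest. This is the pattern of betting against beta (Frazzini & Pedersen, 2014), although the anomaly is absent from the data.

## 6 Conclusion

Routing alpha through the loadings is equivalent to a weighted total variation penalty on those loadings. The penalty biases them at every finite Lipschitz bound whenever $\mathcal V(\beta)>0$, and it determines the exact leading term of the excess risk. As the bound grows, optimal fits recover alpha and beta by means of a hidden code. The alpha network should therefore not be read as the regression of mispricing on risk exposure.

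## A Appendix

### A.1 Proof of Theorems 1 and 2

Put $B:=\|m\|_\infty+1$, and let $\mathscr B$ be the set of Borel heads $\mathbb R^K\times\mathcal Y\to[-B,B]$. Truncating a head at $\pm B$ does not increase $|m-h|$. Define

$$\mathcal W(u,h):=\mathbb E[Ju\cdot(m-h(u,Y))^2].$$

Conditioning on $(u,Y)$ gives, for $h\in\mathscr B$,

$$\mathcal W(u,h)=\mathcal V(u)+\mathbb E\big[Ju\cdot(h(u,Y)-\bar m_u(u,Y))^2\big]. \tag{10}$$

Thus $\mathcal V(u)=\min_{h\in\mathscr B}\mathcal W(u,h)$. Since $Jg\le\Lambda^K$ a.e. for $g\in\mathrm{Lip}_\Lambda$, we also have

$$\Lambda^K\mathcal D(g,h)\ge\mathcal W(g,h)\ge\mathcal V(g). \tag{11}$$

We use three classical facts (Federer, 1969; Fonseca & Gangbo, 1995). The Lebesgue measure of a set is written $|\cdot|$.

- **Area formula.** If $f$ is Lipschitz from a ball $O\subset\mathbb R^K$ to $\mathbb R^K$ and $\varphi\ge0$ is Borel, then $\int_O|\det Df|\,\varphi(f)\ge\int_{f(O)}\varphi$.
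- **Degree.** Let $O\subset\mathbb R^K$ be a closed ball, $f:O\to\mathbb R^K$ continuous, $a$ an invertible affine map, and $s\in a(\operatorname{int}O)$. If $|f-a|<|a-s|$ on $\partial O$, then $s\in f(O)$.
- **Vitali covering.** Suppose every point of a bounded measurable set $E\subset\mathbb R^d$ lies in arbitrarily small members of a family of closed sets $\mathcal C$ with $|\mathcal C|\ge c\,(\operatorname{diam}\mathcal C)^d>0$, for a fixed $c$. Then finitely many disjoint members cover $E$ up to arbitrarily small measure.

#### A.1.1 Approximation by Networks

**Lemma A1.** *Let $g\in\mathrm{Lip}_\Lambda$.*

*(1) There are continuous maps $g_n$, affine on each simplex of a finite triangulation of $\Omega$, with $\mathrm{Lip}(g_n)<\Lambda$, $g_n\to g$ uniformly, and $Dg_n\to Dg$ in measure.*

*(2) For $h\in\mathscr B$ and $\varepsilon>0$, some $(g',\Gamma)\in\mathcal N(\Lambda)$ satisfies $\|g'-g\|_\infty\le\varepsilon$ and $\mathcal E(g',\Gamma)\le\mathcal Q(g)+\mathcal D(g,h)+\varepsilon$.*

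*Proof.* (1) Extend $g$ by composing it with the projection onto $\Omega$. Mollify, multiply by $1-1/n$, and interpolate on a sufficiently fine regular triangulation. Mollified derivatives converge in $L_1(\Omega)$, and interpolants of a smooth map converge in $W^{1,\infty}$.

(2) Continuous functions are dense in $L_2$ of the law of $(g(X),Y)$, so we may assume that $h$ is continuous. Then (4) is continuous under uniform convergence of $g$. Take $g'$ from part (1). It is a ReLU network, as is every continuous piecewise affine map with finitely many pieces (Arora et al., 2018). Finally, approximate $h(s,y)-s^\top\lambda(y)$ uniformly on the compact set $g'(\Omega)\times\mathcal Y$ by a ReLU network $\Gamma$. □

#### A.1.2 Staircase Coding

**Lemma A2.** *For $u\in\mathrm{Lip}_\Lambda$ and $\varepsilon>0$, there are $g\in\mathrm{Lip}_\Lambda$ and $h'\in\mathscr B$ with $\|g-u\|_\infty\le\varepsilon$ and $\mathcal D(g,h')\le\Lambda^{-K}\mathcal V(u)+\varepsilon$.*

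*Proof.* By density, some continuous $h\in\mathscr B$ has $\mathcal W(u,h)$ arbitrarily close to $\mathcal V(u)$. For this $h$, the functional $\mathcal W(\cdot,h)$ converges along the approximations in Lemma A1(1). We may therefore assume that $u$ is piecewise affine with $\mathrm{Lip}(u)<\Lambda$. It suffices to obtain $\mathcal D(g,h')\le\Lambda^{-K}\mathcal W(u,h)+C\varepsilon$, with $C$ depending only on $B$.

Fix $\kappa\in(\mathrm{Lip}(u),\Lambda)$ such that $\kappa^{-K}\mathcal W(u,h)\le\Lambda^{-K}\mathcal W(u,h)+\varepsilon$.

**Part ①: Flattening.** In the interior of each simplex $S$, choose a compact set $S'$ so that their union $\Omega'$ satisfies $\mathbb P(X\notin\Omega')\le\varepsilon$. Choose a smooth cutoff $0\le\chi_S\le1$ that equals one on $S'$ and has compact support in $\operatorname{int}S$.

On $S$, take a singular value decomposition $Du=\sum_{k\le\min(K,d)}\sigma_ke_kv_k^\top$. Let $w_k$ be a continuous $1$-periodic function with slope $\kappa-\sigma_k$ on $(0,\sigma_k/\kappa)$ and slope $-\sigma_k$ on $(\sigma_k/\kappa,1)$. These slopes have mean zero, so $w_k$ exists. For $\delta>0$, define on $S$

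$$g_0(x):=u(x)+\delta\chi_S(x)\sum_kw_k(v_k^\top x/\delta)\,e_k.$$

Let $\theta_k(x)\in\{0,1\}$ indicate that $v_k^\top x/\delta$ lies in $(0,\sigma_k/\kappa)$ modulo one. Then, a.e.,

$$Dg_0=(1-\chi_S)Du+\chi_S\,\kappa\sum_k\theta_ke_kv_k^\top+O(\delta).$$

Hence $\mathrm{Lip}(g_0)\le\kappa+O(\delta)$ and $\|g_0-u\|_\infty=O(\delta)$.

If $K\le d$, let $U\subset\Omega'$ be the set where $\theta_1=\dots=\theta_K=1$. If $K>d$, let $U=\emptyset$. We need three properties.

- The set $g_0(\Omega'\setminus U)$ lies in a finite union $H$ of affine hyperplanes. Indeed, $e_k^\top g_0$ takes finitely many values on $S'\cap\{\theta_k=0\}$. When $K>d$, all of $g_0(S')$ lies in an affine subspace of dimension $d$.
- On $U$, the map $g_0$ is piecewise affine of rank $K$. Preimages of null sets in $U$ are therefore null.
- As $\delta\to0$, we have $\mathbb 1_U\to\kappa^{-K}Ju\,\mathbb 1_{\Omega'}$ weakly-$*$ in $L_\infty$. This is periodic averaging in the orthonormal coordinates $v_k^\top x$, since $Ju=\prod_k\sigma_k$ for $K\le d$.

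By the last property and the continuity of $h$, we can fix $\delta$ so that $\mathrm{Lip}(g_0)<\Lambda$, $\|g_0-u\|_\infty\le\varepsilon/2$, and

$$\mathbb E[\mathbb 1_U(m-h(g_0,Y))^2]\le\Lambda^{-K}\mathcal W(u,h)+2\varepsilon. \tag{12}$$

**Part ②: Writing the message.** Choose disjoint compact sets $E_1,\dots,E_N\subset\Omega$ of total probability at least $1-\varepsilon$, and points $x_i$, such that $|m(x,y)-m(x_i,y)|^2\le\varepsilon$ on $E_i\times\mathcal Y$. Let $\xi$ be a Lipschitz function equal to $i$ on $E_i$. Let $e$ be a unit vector parallel to none of the hyperplanes in $H$.

The translates of one such hyperplane along $e$ are disjoint, so only countably many of them carry mass under the law of $g_0(X)$. Thus, for all but countably many $t>0$,

$$\mathbb P(g_0(X)\in H+jte)=0\quad\text{for every integer }j\ne0. \tag{13}$$

Take such a $t$ and put $g:=g_0+t\xi e$. For small $t$, we have $g\in\mathrm{Lip}_\Lambda$ and $\|g-u\|_\infty\le\varepsilon$, and (12) holds for $g$ with $3\varepsilon$ in place of $2\varepsilon$. Define the disjoint null sets

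$$H_i:=(H+ite)\setminus\bigcup_{1\le j\le N,\ j\ne i}(H+jte).$$

Set $h'(s,y):=m(x_i,y)$ for $s\in H_i$, and $h':=h$ elsewhere.

For a.e. $x\in E_i\cap(\Omega'\setminus U)$, (13) gives $g(x)\in H_i$, so the squared error is at most $\varepsilon$. For a.e. $x\in E_i\cap U$, the point $g(x)=g_0(x)+ite$ avoids every $H_j$, so $h'$ agrees with $h$ there. The remaining points have probability at most $2\varepsilon$. Consequently,

$$\mathcal D(g,h')\le\Lambda^{-K}\mathcal W(u,h)+4\varepsilon+8B^2\varepsilon.\qquad\square$$

#### A.1.3 Uniform Lower Semicontinuity

**Lemma A3.** *Let $u$ be Lipschitz and $g_n\in\mathrm{Lip}_{\Lambda_n}$, with $\inf_n\Lambda_n>0$ and $\Lambda_n^{K-1}\mathbb E|g_n-u|^2\to0$. Then*

$$\liminf_{n\to\infty}\ \inf_{h\in\mathscr B}\big[\mathcal W(g_n,h)-\mathcal W(u,h)\big]\ge0.$$

*In particular, $\liminf_n\mathcal V(g_n)\ge\mathcal V(u)$.*

*Proof.* We may assume $K\le d$. Let $L:=\mathrm{Lip}(u)$ and

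$$W_h(x,s):=\int_{\mathcal Y}p(x,y)(m(x,y)-h(s,y))^2\,\pi(dy).$$

Then $\mathcal W(g,h)=\int_\Omega Jg(x)\,W_h(x,g(x))\,dx$. The functions $W_h$ share an upper bound $\bar W$ and a modulus of continuity in $x$, both independent of $h$ and $s$. Fix $\varepsilon\in(0,1/4)$.

**Part ①: Localization.** Let $E$ be the set of interior points $x_0$ at which $u$ is differentiable, $Ju(x_0)>0$, and $Ju$ has a Lebesgue point. Then $Ju=0$ a.e. outside $E$.

For $x_0\in E$, put $D_0:=Du(x_0)$, and let $\sigma>0$ be its $K$-th singular value. Write $x=x_0+v+w$ with $v\perp\ker D_0$ and $w\in\ker D_0$. Consider the cylinder $\mathcal C:=\{|v|\le r,\ |w|\le r\}$, and put $\eta:=\varepsilon\sigma r/2$. For all small $r$, we have $\mathcal C\subset\operatorname{int}\Omega$ and

$$\sup_{\mathcal C}|u-u(x_0)-D_0v|\le\eta,\qquad\int_{\mathcal C}Ju\le(1+\varepsilon)Ju(x_0)|\mathcal C|,\qquad\sup_{x\in\mathcal C,\,h,\,s}|W_h(x,s)-W_h(x_0,s)|\le\varepsilon. \tag{14}$$

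By Vitali covering, finitely many disjoint cylinders of this kind cover $E$ up to measure $\varepsilon$. They do not depend on $n$ or $h$. Fix one of them. Let $\omega$ be the $(d-K)$-dimensional measure of $\{|w|\le r\}$. When $d=K$, this set is one point of measure one.

**Part ②: Most slices have a good sphere.** Call $w$ *good* for $g_n$ if $|g_n-u|\le\eta$ on the whole sphere $\{x_0+v+w:|v|=r'\}$ for some $r'\in[(1-\varepsilon)r,r]$. The good set is closed. Let $b_n$ be the measure of its complement in $\{|w|\le r\}$.

If $w$ is not good, each of these spheres contains a point where $|g_n-u|>\eta$. Within distance $\eta/(2\Lambda_n+2L)$ of that point, $|g_n-u|\ge\eta/2$. This part of the sphere has $(K-1)$-dimensional measure at least $c\Lambda_n^{1-K}$, where $c>0$ does not depend on $n$, $w$, or $r'$. For $K=1$, we use counting measure. Integrating over $r'$ and $w$ gives

$$\int_{\mathcal C}|g_n-u|^2\,dx\ge\frac{\eta^2}{4}\,\varepsilon r\,c\,\Lambda_n^{1-K}\,b_n.$$

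The density of $X$ is bounded below on $\mathcal C$. The hypothesis therefore yields $b_n\to0$.

**Part ③: Good slices cover an ellipsoid.** Put $\Delta:=\{u(x_0)+D_0v:|v|<(1-2\varepsilon)r\}$. On a good sphere, $g_n$ is within $2\eta=\varepsilon\sigma r$ of the affine map $u(x_0)+D_0v$. On that sphere, the affine map is at distance greater than $\varepsilon\sigma r$ from each point of $\Delta$. By the degree property, the image of every good slice under $g_n$ contains $\Delta$.

The Cauchy–Binet formula gives $Jg_n\ge|\det D_vg_n|$. Hence Fubini's theorem and the area formula give, for every Borel $\varphi\ge0$,

$$\int_{\mathcal C}Jg_n\,\varphi(g_n)\ge(\omega-b_n)\int_\Delta\varphi. \tag{15}$$

The same argument applies to $u$ itself, for which every slice is good. Thus the image of the measure $Ju\,dx|_{\mathcal C}$ under $u$ dominates $\omega\,ds|_\Delta$. Since $\omega|\Delta|=(1-2\varepsilon)^KJu(x_0)|\mathcal C|$, (14) shows that the difference of these measures has mass at most $(2K+1)\varepsilon L^K|\mathcal C|$. Combining this with (15), we obtain for $0\le\varphi\le\bar W$

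$$\int_{\mathcal C}Jg_n\,\varphi(g_n)\ge\int_{\mathcal C}Ju\,\varphi(u)-\bar W\big(b_n|\Delta|+(2K+1)\varepsilon L^K|\mathcal C|\big). \tag{16}$$

**Part ④: Summation.** Take $\varphi(s):=(W_h(x_0,s)-\varepsilon)_+$. By (14), $\varphi(s)\le W_h(x,s)\le\varphi(s)+2\varepsilon$ for $x\in\mathcal C$. Sum (16) over the cylinders and add the uncovered part of $E$. This gives

$$\mathcal W(g_n,h)\ge\mathcal W(u,h)-\varepsilon L^K\big(2|\Omega|+(2K+1)\bar W|\Omega|+\bar W\big)-o(1),$$

where the $o(1)$ term does not depend on $h$. Let $n\to\infty$ and then $\varepsilon\to0$. The last assertion follows by minimizing over $h$. □

#### A.1.4 Proof of Theorem 1

*Proof.* Write $\mathcal T(u):=\mathcal Q(u)+\Lambda^{-K}\mathcal V(u)$. By (4), truncation, and (11), every pair in $\mathcal N(\Lambda)$ satisfies $\mathcal E(g,\Gamma)\ge\mathcal T(g)$. Conversely, for each $u\in\mathrm{Lip}_\Lambda$, Lemmas A2 and A1 give pairs in $\mathcal N(\Lambda)$ with

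$$g_n\to u\text{ uniformly},\qquad\limsup_n\mathcal E(g_n,\Gamma_n)\le\mathcal T(u). \tag{17}$$

Hence $\mathcal P(\Lambda)=\inf\mathcal T$.

Along a minimizing sequence of networks, $\mathcal Q(g_n)$ is bounded. The common Lipschitz bound then makes $(g_n)$ uniformly bounded, and the Arzelà–Ascoli theorem gives a uniformly convergent subsequence. By Lemma A3, any such limit $u$ satisfies $\mathcal T(u)\le\liminf\mathcal T(g_n)\le\mathcal P(\Lambda)$. So the minimum exists and $u$ attains it. By (17), every minimizer arises in this way.

Finally, suppose $\mathcal V(\beta)>0$ and $\beta\in\mathrm{Lip}_\Lambda$. For $0<t\le1$,

$$\mathcal T(t\beta)=(1-t)^2\mathcal Q(0)+t^K\Lambda^{-K}\mathcal V(\beta).$$

The derivative at $t=1$ is positive, so $\beta$ is not a minimizer. □

#### A.1.5 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Taking $u=\beta$ in (6) gives the upper bound. Let $\Lambda_n\to\infty$, and let $u_n$ minimize (6) at $\Lambda_n$. For large $n$, we have $\mathcal Q(u_n)\le\Lambda_n^{-K}\mathcal V(\beta)$, so $\Lambda_n^{K-1}\mathbb E|u_n-\beta|^2\to0$. Lemma A3 yields

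$$\liminf_n\Lambda_n^K\mathcal P(\Lambda_n)\ge\liminf_n\mathcal V(u_n)\ge\mathcal V(\beta).$$

The second equality in (8) holds because $m-\alpha$ is a function of $(\beta,Y)$. □

*Proof of Corollary 1.* The triple $(g,\Gamma,\Theta)$ makes the same predictions as the pair with loading map $\tilde g:=\Theta g$ and alpha network $\Gamma(\Theta^{-1}\cdot,\cdot)$. Fix $\varepsilon\in(0,1)$.

Take pairs in $\mathcal N((1-\varepsilon)\Lambda)$ whose excess risk is within $o(\Lambda^{-K})$ of optimal. Their loading maps satisfy $\tilde g\to\beta$ in $L_2$, so $\Theta:=(\mathbb E[\tilde g\tilde g^\top])^{1/2}\to\mathbb I_K$. For large $\Lambda$, the map $\Theta^{-1}\tilde g$ is normalized and $\Lambda$-Lipschitz. Thus $\limsup\Lambda^K\mathcal P_{\rm rot}(\Lambda)\le(1-\varepsilon)^{-K}\mathcal V(\beta)$.

Conversely, triples within $o(\Lambda^{-K})$ of optimal satisfy $\Theta g\to\beta$ in $L_2$. Then $\Theta\Theta^\top=\mathbb E[\tilde g\tilde g^\top]\to\mathbb I_K$, so eventually $\tilde g\in\mathrm{Lip}_{(1+\varepsilon)\Lambda}$. Thus $\liminf\Lambda^K\mathcal P_{\rm rot}(\Lambda)\ge(1+\varepsilon)^{-K}\mathcal V(\beta)$. Let $\varepsilon\to0$. □

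### A.2 Proof of Theorem 3

*Proof.* Let $h_n$ be the head of $\Gamma_n$, let $\tilde h_n$ be its truncation at $\pm B$, and abbreviate $\bar m:=\bar m_\beta(\beta,Y)$. Since $\mathcal Q(g_n)=O(\Lambda_n^{-K})$, Lemma A3 applies with $u=\beta$. Using Theorem 2, (11), Lemma A3, and (10) in turn,

$$\begin{aligned}
\mathcal V(\beta)+o(1)&=\Lambda_n^K\mathcal E(g_n,\Gamma_n)\\
&\ge\Lambda_n^K\mathcal Q(g_n)+\mathcal W(g_n,\tilde h_n)\\
&\ge\Lambda_n^K\mathcal Q(g_n)+\mathcal W(\beta,\tilde h_n)-o(1)\\
&=\mathcal V(\beta)+\Lambda_n^K\mathcal Q(g_n)+\mathbb E\big[J\beta\cdot(\tilde h_n(\beta,Y)-\bar m)^2\big]-o(1).
\end{aligned}$$

The two middle terms in the last line are nonnegative, so both tend to zero.

**Part (1).** We have shown that $\mathcal Q(g_n)=o(\Lambda_n^{-K})$. By (4), $h_n(g_n,Y)\to m$ in $L_2$. Subtracting $g_n^\top\lambda\to\beta^\top\lambda$ gives $\Gamma_n(g_n,Y)\to\alpha$.

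**Part (2).** Since $J\beta>0$ a.e., $\tilde h_n(\beta,Y)\to\bar m$ in probability. As $|\bar m|\le B-1$, the truncation is inactive with probability tending to one. Subtract $\beta^\top\lambda$.

**Part (3).** Let $\mathbb P'$ be the product of the law of $X$ and $\pi$. By Assumption 1, it has the same null sets as the law of $(X,Y)$. Convergence in probability is therefore the same under both measures.

Fix $\eta>0$. By Lusin's theorem, some continuous $\bar h$ satisfies $\mathbb P'(|\bar h(\beta,Y)-\bar m|>\eta/2)\le\eta$. Put $A_n:=\{(s,y):|h_n(s,y)-\bar h(s,y)|>\eta\}$. Part (2) gives

$$\limsup_n\mathbb P'((\beta,Y)\in A_n)\le\eta.$$

By part (1), $h_n(g_n,Y)\to m$ and $\bar h(g_n,Y)\to\bar h(\beta,Y)$ in probability. Hence

$$\limsup_n\mathbb P'((g_n,Y)\notin A_n)\le\mathbb P'(|m-\bar m|\le2\eta)+\eta.$$

Both bounds vanish as $\eta\to0$, because $m-\bar m=\alpha-\bar\alpha(\beta,Y)\ne0$ almost surely. Thus the total variation distance between the $\mathbb P'$-laws of $(g_n,Y)$ and $(\beta,Y)$ tends to one. These laws are products with the same second factor $\pi$. Their distance therefore equals that between the laws of $g_n(X)$ and $\beta(X)$, which gives the sets $S_n$. □

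### A.3 Proof of Theorem 4

*Proof.* Here $\lambda$ is constant. By (4), $\mathcal E(g,\Gamma)$ is comparable to $\|g-\beta\|_{L_2}^2+\|\alpha-\Gamma(g)\|_{L_2}^2$.

**Lower bound.** Theorem 2 gives the term $\Lambda^{-K}$. Since $\mathcal V(\beta)>0$, alpha is not a function of beta. Therefore

$$0<\big(\mathbb E\,\mathrm{Var}(\alpha\mid\beta)\big)^{1/2}\le\|\alpha-\Gamma(\beta)\|_{L_2}\le\|\alpha-\Gamma(g)\|_{L_2}+M\|g-\beta\|_{L_2},$$

which gives the term $M^{-2}$.

**Upper bound.** Write $\alpha=a_0+a_1\xi$, with $a_1>0$ and $\xi:\Omega\to[0,1]$ Lipschitz. For $\kappa\ge1$, define

$$\phi(z+v):=z+\frac{v}{\max(2|v|_\infty,1/\kappa)},\qquad z\in\mathbb Z^K,\quad v\in[-\tfrac12,\tfrac12]^K.$$

This map fixes the faces of the unit cells and is $C\kappa$-Lipschitz. For $\rho>0$, $0<t\le1/8$, and $\tau\in[0,1]^K$, put

$$g:=\rho\big[\phi(\beta/\rho+\tau)-\tau+t\xi\mathbf 1\big],\qquad\Gamma(s):=a_0+a_1\min\Big\{1,\ t^{-1}\min_k\operatorname{dist}\big(s_k/\rho+\tau_k,\mathbb Z+\tfrac12\big)\Big\}.$$

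Impose $\rho t=a_1/M$, so that $\Gamma$ is $M$-Lipschitz. Take $\kappa=c\Lambda$ with $c$ small, so that $g\in\mathrm{Lip}_\Lambda$ for large $\Lambda$ and $M$. Also $|g-\beta|\le\sqrt K\rho$.

Write $\beta/\rho+\tau=z+v$. Suppose that $|v|_\infty\ge1/(2\kappa)$ and that every coordinate except a largest one satisfies $|v_k|\le(1-4t)|v|_\infty$. Then one coordinate of $\phi(z+v)$ lies in $\mathbb Z+\frac12$, and the others are at distance at least $2t$ from that set. After the shift by $t\xi\mathbf 1$, the smallest distance is $t\xi$. Hence $\Gamma(g)=\alpha$.

For uniform $\tau$, the vector $v$ is uniform on its cube. The conditions above then fail with probability at most $\kappa^{-K}+4(K-1)t$, and the error is always at most $a_1$. Some fixed $\tau$ therefore gives

$$\mathcal E(g,\Gamma)\le C\big(\rho^2+\Lambda^{-K}+(K-1)t\big).$$

Take $t=1/8$ for $K=1$ and $t=\rho^2$ for $K\ge2$ to obtain (9). After its input is clipped to a large box, $\Gamma$ is a finite ReLU network. Lemma A1(1) replaces $g$ by a network at arbitrarily small cost. □

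### A.4 Theoretical Assumptions and Practical Settings

- **Other graphs.** The results are exact for a GCN on disjoint cliques. They are also exact on any graph when a fixed propagation step is followed by a row-wise network. For a general GCN, each output row is a ReLU network of the whole matrix $Z$. If the assumptions hold with $X=Z$, then (6) is a lower bound on the excess risk of every $\Lambda$-Lipschitz row.
- **Other heads.** If the alpha network reads the whole loading matrix, it can imitate a row-wise head. Our value is then an upper bound.
- **Optimization.** The theorems concern population risks and nearly optimal networks of unrestricted size. They do not assert that gradient descent with a fixed architecture reaches these networks.
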